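# Efficient least squares estimators for obliquely reflected Ornstein–Uhlenbeck processes from sampled states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ergodic Ornstein–Uhlenbeck process with oblique reflection in the orthant $\mathbb R_+^d$, sampled $n$ times with step $h$. The drift, the reflection matrix and the covariance matrix are unknown, and the regulator is not observed. The only sampling conditions are $h\to0$ and $nh\to\infty$. We show that corrected least squares equations estimate the three parameters with independent normal limits, at the rates $(nh)^{1/2}$, $n^{1/2}h^{1/4}$ and $n^{1/2}$. The drift estimator is efficient even relative to continuous observation, and the rate for the reflection matrix is optimal. Han and Zhang obtained the drift limit for $d=1$, with the regulator observed and $nh^{1+2\alpha}\to0$ for some $\alpha<1/2$. We prove that their estimator has that limit exactly when $nh^3\to0$. We also give a closed-form drift estimator that is efficient when $h\log n\to0$.

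## 1. Introduction

Let $W$ be a standard $d$-dimensional Brownian motion with respect to a complete, right-continuous filtration $\{\mathcal F_t\}_{t\ge0}$. We study the process

$$
\begin{cases}
dX_t=F(X_t)\theta\,dt+\sigma\,dW_t+R\,dL_t,\\
X_t\in\mathbb R_+^d,\quad t\ge0,\\
X_0=x.
\end{cases}\tag{1.1}
$$

Each coordinate $L^j$ of the regulator is continuous and nondecreasing, starts at $0$, and grows only when $X^j=0$. The known function $F:\mathbb R_+^d\to\mathbb R^{d\times p}$ is Lipschitz, and its columns are linearly independent functions. Affine choices of $F$ give the Ornstein–Uhlenbeck (OU) drift $\mu-\Theta x$. The matrix $\sigma$ is the symmetric square root of a positive definite matrix $\Sigma$. The reflection matrix $R$ has unit diagonal, and $Q=(|R_{ij}|1_{i\ne j})$ has spectral radius less than one.

We write $H$ for the open set of all such $\eta=(\theta,R,\Sigma)$. The case $d=p=1$, $F(x)=-x$, $\theta>0$ is called the *scalar model*.

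One-dimensional reflected OU processes approximate queues with impatient customers (Ward and Glynn, 2005). Networks of such queues lead to (1.1), with $R$ determined by the routing (Reed and Ward, 2004). The regulator then represents idle time, which a record of queue lengths does not contain.

For the scalar model, Bo et al. (2011) studied maximum likelihood from a continuous record. Put $t_k=kh$, $T=nh$ and $\triangle_kX=X_{t_{k+1}}-X_{t_k}$, and let sums over $k$ run from $0$ to $n-1$. Han and Zhang (2022a) introduced the least squares estimator (LSE)

$$
\tilde\theta_n=-\frac{\sum_kX_{t_k}(\triangle_kX-\triangle_kL)}{h\sum_kX_{t_k}^2}.
$$

Their main theorem states that $\sqrt T(\tilde\theta_n-\theta)$ is asymptotically $\mathcal N(0,2\theta)$ if $T\to\infty$ and $nh^{1+2\alpha}\to0$ for some $\alpha\in(0,1/2)$. Han and Zhang (2022b) treat nonlinear drifts in one dimension. The fixed-step moment estimators of Hu et al. (2015) and Hu and Xi (2021) avoid the regulator by using the explicit one-dimensional invariant density. Wang (2018) proved a fixed-step likelihood expansion on an interval, and Cholaquidis et al. (2016) gave a consistent nonparametric drift estimator under normal reflection.

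For unreflected diffusions, restrictions on the step can be removed by centering with exact conditional moments. See Bibby and Sørensen (1995), Sørensen (2024) and, recently, Ning and Shimizu (2026). We borrow this device. The usual analysis expands the moments in powers of the generator, which fails near a reflecting boundary. We know of no earlier efficiency theorem for the sampled states of (1.1) with oblique reflection, and of no optimal rate for estimating $R$.

Our data are $X_{t_0},\dots,X_{t_n}$ alone. Define

$$
m_h(\eta,x)=\mathbb E_x^\eta(X_h-x),\qquad v_h(\eta,x)=\mathbb E_x^\eta\big[(X_h-x)(X_h-x)^\top\big],
$$

and $\tilde\Sigma_n=T^{-1}\sum_k\triangle_kX\triangle_kX^\top$. Let $G_n=(G_n^1,G_n^2,G_n^3)$, where

$$
\begin{aligned}
G_n^1(\eta)&=\frac1T\sum_kF(X_{t_k})^\top\tilde\Sigma_n^{-1}\big(\triangle_kX-m_h(\eta,X_{t_k})\big),\\
G_n^2(\eta)_{ij}&=\frac1T\sum_ke^{-X_{t_k}^j/\sqrt h}\big(\triangle_kX-m_h(\eta,X_{t_k})\big)_i,\qquad i\ne j,\\
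G_n^3(\eta)&=\frac1T\sum_k\big(\triangle_kX\triangle_kX^\top-v_h(\eta,X_{t_k})\big).
\end{aligned}
$$

The equation $G_n^1=0$ is the least squares normal equation with exactly centered residuals. The equation $G_n^2=0$, absent when $d=1$, makes the residuals orthogonal to regressors concentrated near the faces.

The *corrected LSE* $\hat\eta_n=(\hat\theta_n,\hat R_n,\hat\Sigma_n)$ is a zero of $G_n$, selected as follows. Fix compact sets $K_1\subset K_2\subset\cdots\subset H$ whose interiors cover $H$. Take the first of them that contains a zero, and the lexicographically smallest zero in it. If there is no zero, or if $\tilde\Sigma_n$ is singular, assign a fixed value.

Our main result is Theorem 7, the joint central limit theorem for $\hat\eta_n$. It removes both the step restriction and the observed regulator from the theorem of Han and Zhang. It holds in every dimension, with $R$ and $\Sigma$ unknown.

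Section 2 develops estimates for one step and for averages near the boundary. Section 3 contains the limit theorems and the lower bounds. Section 4 evaluates some of the limits numerically, and Section 5 closes the paper.

## 2. Preliminaries

All limits are taken as $h=h_n\to0$ and $T=nh\to\infty$, with $h\le1$. We write $\Rightarrow$ for convergence in law, $b=F\theta$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The initial point is arbitrary. We make one assumption on the true parameter.

**(A)** The process has an invariant probability $\pi$ with finite moments of all orders.

Assumption (A) holds if $R_{ij}\le0$ for $i\ne j$ and $x^\top b(x)\le C-c|x|^2$ with $c>0$. Indeed, $x^\top R_{\cdot j}\le0$ on $\{x_j=0\}$, so Itô's formula gives $\sup_t\mathbb E_x\langle X_t\rangle^q<\infty$ for every $q$, and the Krylov–Bogoliubov theorem applies. This covers the scalar model, where $\pi(x^2)=\sigma^2/(2\theta)$.

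For a continuous input $f$ with $f_0\in\mathbb R_+^d$, the regulator $l$ of the reflected path $f+Rl$ is the unique solution of

$$
l_t^j=\sup_{s\le t}\Big(-f_s^j-\sum_{i\ne j}R_{ji}l_s^i\Big)^+,\qquad 1\le j\le d.\tag{2.1}
$$

Since $(I-Q)^{-1}=\sum_{m\ge0}Q^m$, the map $f\mapsto l$ is Lipschitz in the supremum norm, locally uniformly in $R$ (Harrison and Reiman, 1981; Dupuis and Ishii, 1991). Thus (1.1) has a unique solution, which is a continuous function of $(x,W)$ and a strong Markov process. Its input is $f_t=x+\int_0^tb(X_s)ds+\sigma W_t$.

The drift is a functional of $f$ with linear growth. Hence, on bounded intervals, the law of $f$ is equivalent to that of $x+\sigma W$ (Karatzas and Shreve, 1991, Corollary 3.5.16). Reiman and Williams (1988) proved that the regulators of a semimartingale reflecting Brownian motion in the orthant with nondegenerate covariance do not charge the intersection of two faces. By the equivalence of laws,

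$$
\int_0^\infty1\{X_t^i=0\}\,dL_t^j=0\quad\text{a.s.},\qquad i\ne j.\tag{2.2}
$$

Now fix a compact set $K\subset H$, and consider one step from $x$ with a parameter in $K$. Constants $C$, and those implicit in $O(\cdot)$, are deterministic and do not depend on $x$, $h$ or the parameters in $K$. The notation $g_1\lesssim g_2$ means $|g_1|\le C\langle x\rangle^Cg_2$.

Let $\|\cdot\|$ be the supremum norm on $[0,h]$, and let $\xi=\|W\|/\sqrt h$. Comparison with the constant input $x$ and Gronwall's inequality give $C_K\ge1$ such that

$$
\|X-x\|+|L_h|+\|\sigma W\|\le C_K(\sqrt h\,\xi+h\langle x\rangle)\le\sqrt h\,\zeta,\qquad \zeta=C_K(\xi+\langle x\rangle).\tag{2.3}
$$

In particular, $L_h^j=0$ outside $A_j=\{x_j\le\sqrt h\,\zeta\}$, for every parameter in $K$. Let $\chi_1$ and $\chi_2$ be the indicators that at least one and at least two of the $A_j$ occur. Put

$$
\omega(y)=(1+y)^{-3},\quad \omega_j=\omega(x_j/\sqrt h),\quad u_1(x)=\sum_j\omega_j,\quad u_2(x)=\sum_{i<j}\omega_i\omega_j.
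$$

Since $1_{A_j}\le8\zeta^3\omega_j$, for every $q$ we have

$$
\mathbb E\zeta^q\lesssim1,\quad \mathbb E[\zeta^q1_{A_j}]\lesssim\omega_j,\quad \mathbb E[\zeta^q\chi_1]\lesssim u_1,\quad \mathbb E[\zeta^q\chi_2]\lesssim u_2.\tag{2.4}
$$

The variable $\Lambda^j=\sup_{t\le h}(-x_j-(\sigma W_t)_j)^+$ is the regulator obtained by ignoring the drift and the other faces. It satisfies $\Lambda^j\le\sqrt h\,\zeta1_{A_j}$. By the reflection principle,

$$
\mathbb E\Lambda^j=\sqrt h\,\psi_{\Sigma_{jj}}(x_j/\sqrt h),\qquad \psi_s(y)=\mathbb E\big(\sqrt s\,|W_1^1|-y\big)^+.
$$

Equations (2.1) and (2.3) give

$$
|L_h^j-\Lambda^j|\le C\zeta1_{A_j}(h+\sqrt h\,\chi_2),\tag{2.5}
$$

$$
|X_h-x-\sigma W_h|\le C\zeta(h+\sqrt h\,\chi_1),\tag{2.6}
$$

$$
|X_h-x-\sigma W_h-R_{\cdot j}\Lambda^j|\le C\zeta\Big(h+\sqrt h\sum_{i\ne j}1_{A_i}\Big).\tag{2.7}
$$

We measure differences of parameters, and values of $G_n$, in the norm

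$$
|(\vartheta,E,S)|_h=|\vartheta|+h^{-1/4}|E|+h^{-1/2}|S|,
$$

where $E$ has zero diagonal and $S$ is symmetric. The errors in the first lemma are proportional to the distance between the parameters. This is why no relation between $n$ and $h$ will be needed. For pathwise derivatives with respect to the same parameters, see Lipshutz and Ramanan (2019).

**Lemma 1.** *Let $\eta,\eta'\in K$, $D=|\eta'-\eta|_h$ and $\Psi=(\psi_{\Sigma_{jj}}(x_j/\sqrt h))_{j\le d}$. Then*

a. $m_h(\eta',x)-m_h(\eta,x)-hF(x)(\theta'-\theta)-\sqrt h(R'-R)\Psi\lesssim D(h^{3/2}+hu_1+h^{3/4}u_2)$;

b. $v_h(\eta',x)-v_h(\eta,x)-h(\Sigma'-\Sigma)\lesssim D(h^2+h^{5/4}u_1)$.

**Proof of Lemma 1.** Drive both solutions by the same $W$, and call their inputs $f$ and $f'$. We have $|\theta'-\theta|\le D$, $|R'-R|\le h^{1/4}D$ and $|\sigma'-\sigma|\le Ch^{1/2}D$. Moreover,

$$
f_t'-f_t=\int_0^t(F(X_s')-F(X_s))\theta'ds+\int_0^tF(X_s)(\theta'-\theta)ds+(\sigma'-\sigma)W_t.
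$$

The pair $(X,L)$ solves the reflection problem for $R'$ with input $f+(R-R')L$. The Lipschitz property and Gronwall's inequality therefore yield

$$
\|X'-X\|+\|L'-L\|\le C\zeta D(h+h^{3/4}\chi_1).
$$

Consequently $\|f'-f\|\le C\zeta Dh$, and

$$
f_h'-f_h=hF(x)(\theta'-\theta)+(\sigma'-\sigma)W_h+O(\zeta Dh^{3/2}).
$$

If exactly one $A_j$ occurs, only the $j$th regulators can be nonzero, and (2.1) gives $|L_h'-L_h|\le\|f'-f\|$. So in all cases $|L_h'-L_h|\le C\zeta D(h\chi_1+h^{3/4}\chi_2)$.

Insert these bounds and (2.5) into $X'-X=f'-f+(R'-R)L+R'(L'-L)$. The result is

$$
\begin{aligned}
X_h'-X_h={}&hF(x)(\theta'-\theta)+(\sigma'-\sigma)W_h+(R'-R)\Lambda\\
&+O\big(\zeta D(h^{3/2}+h\chi_1+h^{3/4}\chi_2)\big).
\end{aligned}
$$

Taking expectations and using (2.4) proves part a.

For part b, write $X_h-x=\sigma W_h+r$ and $X_h'-x=\sigma'W_h+r'$. Both remainders satisfy (2.6), and

$$
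r'-r=hF(x)(\theta'-\theta)+O\big(\zeta D(h^{3/2}+h^{3/4}\chi_1)\big).
$$

The left side of b is $\mathbb E[Y+Y^\top+r'r'^\top-rr^\top]$, where $Y=(\sigma'-\sigma)W_hr'^\top+\sigma W_h(r'-r)^\top$. The deterministic term of $r'-r$ contributes nothing to $\mathbb EY$, because $\mathbb EW_h=0$. Every other term is $O(\zeta^2D(h^2+h^{5/4}\chi_1))$, and (2.4) applies. $\square$

The second lemma gives both ergodicity and the lower bound for $R$. Its proof combines coupling by change of measure (Arnaudon et al., 2006) with an $\ell^1$ contraction of the kind found by Kella and Whitt (1996). Let $P_h^\eta$ denote the transition kernel and $\mathrm{KL}$ the relative entropy.

**Lemma 2.** *If $\eta=(\theta,R,\Sigma)$ and $\eta'=(\theta,R',\Sigma)$ lie in $K$, then*

$$
\mathrm{KL}\big(P_h^\eta(x,\cdot)\,\big|\,P_h^{\eta'}(x',\cdot)\big)\le C\frac{|x-x'|^2}{h}+C|R-R'|^2\kappa_h(x),
$$

*where $\kappa_h(x)=\sum_je^{-x_j/\sqrt h}+\sqrt h\langle x\rangle^2$.*

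**Proof of Lemma 2.** Let $(X,L)$ be the solution for $\eta$ started at $x$, and put $\bar L=\sum_jL^j$. On $[0,h)$, let $Y$, with regulator $M$, solve

$$
dY_t=\Big(b(X_t)-\frac{Y_t-X_t}{h-t}\Big)dt+\sigma dW_t+R'dM_t,\qquad Y_0=x'.
$$

With $V=Y-X$ and $U=M-L$,

$$
dV=-\frac{V}{h-t}dt+R'dU+(R'-R)dL.
$$

The process $V^j$ is continuous and locally of finite variation, so its variation measure does not charge $\{V^j=0\}$. Hence $d|V^j|=s_j\,dV^j$ for any measurable $s_j\in[-1,1]$ that equals $\operatorname{sgn}V^j$ off this set.

Where $V^j>0$ we have $dM^j=0$, and where $V^j<0$ we have $dL^j=0$. We can therefore choose $s_j$ on $\{V^j=0\}$ so that $s_j\,dU^j=-|dU^j|$ everywhere.

Let $w^\top=\mathbf 1^\top(I-Q')^{-1}$, with $Q'$ built from $R'$. Then $1\le w_j\le C$ and $\sum_{i\ne j}w_i|R_{ij}'|\le w_j$. It follows that $\sum_iw_is_i(R'dU)_i\le0$. Thus $\rho=\sum_iw_i|V^i|$ satisfies $d\rho\le-\rho\,dt/(h-t)+C|R'-R|d\bar L$, and

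$$
\frac{\rho_t}{h-t}\le\frac{\rho_0}{h}+C|R'-R|\int_0^t\frac{d\bar L_s}{h-s}.\tag{2.8}
$$

By dominated convergence, $\rho_t\to0$ as $t\uparrow h$.

The process $Y$ solves (1.1) for $\eta'$ with driving path $W+\int_0^\cdot\gamma_sds$, where

$$
\gamma_t=\sigma^{-1}\Big(b(X_t)-b(Y_t)-\frac{V_t}{h-t}\Big),\qquad |\gamma_t|\le\frac{C\rho_t}{h-t}.
$$

Its terminal value is $X_h$. For adapted $\gamma$, the law of this driving path has entropy at most $\frac12\mathbb E\int_0^h|\gamma_t|^2dt$ relative to Wiener measure (Lehec, 2013, Proposition 1). Relative entropy cannot increase under a measurable map. By (2.8), it remains to bound the following quantity by $C\kappa_h(x)$:

$$
\begin{aligned}
\mathbb E\int_0^h\Big(\int_0^t\frac{d\bar L_s}{h-s}\Big)^2dt
&=2\,\mathbb E\int_0^h\frac{\bar L_h-\bar L_s}{h-s}\,d\bar L_s\\
&\le C\,\mathbb E\int_0^h\big((h-s)^{-1/2}+\langle X_s\rangle\big)d\bar L_s.
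\end{aligned}
$$

The equality is Fubini's theorem. The inequality follows from optional projection and the first bound in (2.3). By (2.3), the term containing $\langle X_s\rangle$ is at most $C\sqrt h\langle x\rangle^2$.

For the other term, fix $t<h$ and put $B_j=\mathbb E\int_0^t(h-s)^{-1/2}dL_s^j<\infty$. The nonnegative function

$$
\Phi(s,y)=\int_{y/\sqrt{h-s}}^\infty e^{-z^2/(2\Sigma_{jj})}dz
$$

solves $\partial_s\Phi+\frac12\Sigma_{jj}\partial_y^2\Phi=0$. It also satisfies $|\partial_y\Phi(s,y)|\le(h-s)^{-1/2}=-\partial_y\Phi(s,0)$. Itô's formula for $\Phi(s,X_s^j)$ gives

$$
B_j\le\Phi(0,x_j)+C\sqrt h\langle x\rangle+\sum_iQ_{ji}B_i.
$$

Here $\Phi(0,x_j)\le Ce^{-x_j/\sqrt h}$. Apply the nonnegative matrix $(I-Q)^{-1}$ and let $t\uparrow h$. $\square$

From now on, $\eta$ is the true parameter and (A) is in force. Put

$$
\pi_ng=\frac1n\sum_kg(X_{t_k}),\qquad S_n^j(\varphi)=\frac1{n\sqrt h}\sum_k\varphi(X_{t_k}^j/\sqrt h),\qquad a_j=\frac{2\,\mathbb E_\pi L_1^j}{\Sigma_{jj}}.
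$$

Let $\mathcal C$ be the class of Lipschitz functions on $\mathbb R_+$ which, together with their a.e. derivatives, decay faster than every power. Part c below is a long-horizon version of the local time approximation of Jacod (1998), whose semigroup argument we adapt. Step 2 of the proof uses the stationary Itô identity, as in Harrison and Williams (1987).

**Lemma 3.** *The law $\pi$ has full support and does not charge the boundary, and every $a_j$ is positive. For every initial point, the following hold.*

a. *If $g$ is continuous with polynomial growth, then $T^{-1}\int_0^Tg(X_t)dt$ and $\pi_ng$ converge to $\pi g$ in probability.*

b. *For every $q$, $\pi_n(\langle\cdot\rangle^qu_1)=O_P(\sqrt h)$ and $\pi_n(\langle\cdot\rangle^qu_2)=o_P(\sqrt h)$.*

c. *For $\varphi\in\mathcal C$, $S_n^j(\varphi)\to a_j\int_0^\infty\varphi(y)dy$ in probability.*

**Proof of Lemma 3.** *Step 1: ergodicity and positivity.* By Lemma 2, the laws $P_1^\eta(x,\cdot)$ are mutually equivalent. Hence they are equivalent to $\pi$, and every invariant set has $\pi$-measure $0$ or $1$. The stationary process and its unit skeleton are therefore ergodic. Part a under $\mathbb P_\pi$ follows, since $\mathbb E_\pi|g(X_t)-g(X_0)|\to0$ as $t\to0$.

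The input has full support among continuous paths from $x$, and the reflection map is continuous. Straight paths within the orthant then show that $\pi$ has full support.

Next take the input $f_t=x-(x_j+1)te_j$. If $l_1^j=0$, then (2.1) gives $l_1\le Ql_1$, so $l_1=0$. This is impossible because $f_1\notin\mathbb R_+^d$. By continuity, $\mathbb P_x(L_1^j>0)>0$, and so $a_j>0$.

*Step 2: faces and corners.* Let $g$ be $C^2$, with derivatives of orders up to two of polynomial growth. Put $\bar\omega(y)=1/(2+2y)$, so that $\bar\omega''=\omega$. Apply Itô's formula to $\epsilon\bar\omega(x_j/\epsilon)g(x)$. Under $\mathbb P_\pi$, or under a fixed $\mathbb P_x$, it gives

$$
\begin{aligned}
&\frac{\Sigma_{jj}}{2\epsilon}\,\mathbb E\int_0^2\omega(X_t^j/\epsilon)g(X_t)dt\\
&\quad=-\mathbb E\int_0^2\bar\omega'(X_t^j/\epsilon)\Big[\big(b_jg+(\Sigma\nabla g)_j\big)(X_t)dt+g(X_t)\sum_iR_{ji}dL_t^i\Big]+O(\epsilon).
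\end{aligned}\tag{2.9}
$$

Here the constant depends on $g$ and the initial law, and integrability follows from (2.3).

The right side is bounded for $\epsilon\le1$. Taking $g=1$ shows that $X$ spends no time on the boundary, so $\pi$ does not charge it. Also $\bar\omega'(y/\epsilon)\to-\frac121\{y=0\}$. By (2.2) and dominated convergence, the right side tends to $\frac12\mathbb E\int_0^2g(X_t)dL_t^j$.

The choice $g=\langle\cdot\rangle^q$ yields

$$
\int\langle x\rangle^q\omega(x_j/\epsilon)\,\pi(dx)\le C\epsilon,\qquad\epsilon>0.\tag{2.10}
$$

For $i\ne j$, take $g=\langle x\rangle^q\omega(x_i/\delta)$. Since $\omega$ decreases,

$$
\limsup_{h\to0}h^{-1/2}\pi(\langle\cdot\rangle^q\omega_i\omega_j)\le C\,\mathbb E_\pi\int_0^2\langle X_t\rangle^q\omega(X_t^i/\delta)dL_t^j,
$$

with $C$ independent of $\delta$. By (2.2), the right side vanishes as $\delta\to0$. This proves b under $\mathbb P_\pi$.

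*Step 3: part c under $\mathbb P_\pi$.* Let $\mathsf T_m$ be the semigroup of reflecting Brownian motion on $\mathbb R_+$ with variance parameter $\Sigma_{jj}$. It convolves the even extension of a function with a Gaussian density, so it preserves $\mathcal C$.

The variable $(x_j+(\sigma W_h)_j+\Lambda^j)/\sqrt h$ has law $\mathsf T_1(x_j/\sqrt h,\cdot)$. Both it and $X_h^j/\sqrt h$ lie within $2\zeta$ of $x_j/\sqrt h$, and on that range $|\varphi'|\le C\zeta^3\omega_j$. By (2.7) and (2.4),

$$
\mathbb E_x\varphi(X_h^j/\sqrt h)-\mathsf T_1\varphi(x_j/\sqrt h)\lesssim\sqrt h\,u_1+u_2.
$$

Thus $S_n^j(\varphi-\mathsf T_1\varphi)$ is the sum of three terms. The first is a telescoping term of order $(n\sqrt h)^{-1}$. The second is a martingale, whose variance is $O((n\sqrt h)^{-1})$ by (2.10). The third is $o_P(1)$ by b. Iterating, we get $S_n^j(\varphi-\mathsf T_m\varphi)=o_P(1)$ for each integer $m\ge1$.

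By the mean value theorem, the kernel $k_m$ of $\mathsf T_m$ satisfies

$$
|k_m(y,z)-k_m(y,0)|\le Cm^{-1}z(1+z)^3\omega(y/\sqrt m).
$$

If $\int\varphi=0$, it follows that $|\mathsf T_m\varphi(y)|\le Cm^{-1}\omega(y/\sqrt m)$. Then (2.10) gives $\mathbb E_\pi|S_n^j(\mathsf T_m\varphi)|\le Cm^{-1/2}$. Hence $S_n^j(\varphi)=o_P(1)$ whenever $\int\varphi=0$.

By linearity it remains to treat $\psi=\psi_{\Sigma_{jj}}\in\mathcal C$, whose integral is $\Sigma_{jj}/2$. By (2.5) and b,

$$
S_n^j(\psi)=\frac1T\sum_k\mathbb E[\triangle_kL^j\mid\mathcal F_{t_k}]+o_P(1)=\frac{L_T^j}{T}+o_P(1).
$$

The second equality holds because the omitted martingale has variance $O(1/T)$. Finally, $L_T^j/T\to\mathbb E_\pi L_1^j$. To see this, apply the ergodic theorem to the conditional means of the unit increments of $L^j$, and note that the centered increments are martingale differences with bounded variance.

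*Step 4: a fixed initial point.* The law of $(X_t)_{t\ge1}$ under $\mathbb P_x$ is absolutely continuous with respect to its law under $\mathbb P_\pi$. Such a change of measure preserves convergence and boundedness in probability. It therefore suffices to show that the observations with $t_k<1$ are negligible under both laws. For a, this follows from (2.3).

For small $h$, (2.3) shows that on $\{\xi\le1\}$ we have $\langle X_t\rangle\ge\langle x\rangle/2$ and $|X_t-x|\le C\sqrt h\langle x\rangle$ for all $t\le h$. This event has a fixed positive probability, so

$$
\langle x\rangle^q\omega(x_j/\sqrt h)\le\frac Ch\,\mathbb E_x\int_0^h\langle X_t\rangle^{q+3}\omega(X_t^j/\sqrt h)dt.
$$

The Markov property and (2.9) now give

$$
\mathbb E\sum_{k:\,t_k<1}\langle X_{t_k}\rangle^q\omega(X_{t_k}^j/\sqrt h)=O(h^{-1/2}),
$$

with a constant depending on the initial law. After division by $n\sqrt h$ this is $O(1/T)$. Since $u_2\le du_1$ and $|\varphi|\le C\omega$, parts b and c follow. $\square$

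In particular, a function that is $\lesssim1$, $\lesssim u_1$ or $\lesssim u_2$ has $\pi_n$-average $O_P(1)$, $O_P(\sqrt h)$ or $o_P(\sqrt h)$, respectively. We combine this with Lenglart's inequality without further comment. That inequality bounds, in probability, a sum of nonnegative terms by the sum of their conditional means, and a squared martingale by the sum of its conditional variances.

## 3. Asymptotic behavior of the least squares estimators

Define

$$
\mathcal I=\pi(F^\top\Sigma^{-1}F),\qquad Z_T=\frac1{\sqrt T}\int_0^TF(X_t)^\top\sigma^{-1}dW_t.
$$

The matrix $\mathcal I$ is positive definite because $\pi$ has full support. Our benchmark is the continuous-type LSE with $R$ and $\Sigma$ known:

$$
\hat\theta_T^{\,c}=\Big(\int_0^T(F^\top\Sigma^{-1}F)(X_t)dt\Big)^{-1}\int_0^TF(X_t)^\top\Sigma^{-1}(dX_t-R\,dL_t).
$$

By (1.1) and Lemma 3,

$$
\sqrt T(\hat\theta_T^{\,c}-\theta)=\mathcal I^{-1}Z_T+o_P(1).\tag{3.1}
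$$

Put $\beta_k=\sigma\triangle_kW/\sqrt h$. By (2.6), the conditional mean of $|h^{-1}\triangle_kX\triangle_kX^\top-\beta_k\beta_k^\top|$ is $\lesssim\sqrt h+u_1$. Hence $\tilde\Sigma_n\to\Sigma$ in probability.

We need two expansions of $G_n$. The first shows that its three components decouple in the norm $|\cdot|_h$. Set $\varphi_s(y)=e^{-y}\psi_s(y)$ and $c_j(s)=a_j\int_0^\infty\varphi_s(y)dy>0$. For $\eta'\in H$, define the linear map

$$
J_{\eta'}(\vartheta,E,S)=\big(\mathcal I\vartheta,\ (c_j(\Sigma_{jj}')E_{ij})_{i\ne j},\ S\big).
$$

Its inverse is bounded for $|\cdot|_h$, uniformly in $h$ and in $\eta'$ in compact sets.

**Lemma 4.** *For every compact $K\subset H$ there are random variables $\varepsilon_n=o_P(1)$ such that, for all $\eta',\eta''\in K$,*

$$
|G_n(\eta'')-G_n(\eta')+J_{\eta'}(\eta''-\eta')|_h\le\varepsilon_n|\eta''-\eta'|_h.
$$

**Proof of Lemma 4.** Write $\eta''-\eta'=(\vartheta,E,S)$ and $D=|\eta''-\eta'|_h$. Let $\delta m$ and $\delta v$ be the corresponding differences of $m_h$ and $v_h$. We use Lemma 1, the bound $|E|\le h^{1/4}D$, and the fact that $e^{-y}$ and $\psi_s(y)$ are at most $C\omega(y)$. Uniformly on $K$, they give

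$$
\begin{aligned}
h^{-1}\delta m-F(x)\vartheta&\lesssim D(\sqrt h+h^{-1/4}u_1),\\
h^{-1/4}\Big(h^{-1}e^{-x_j/\sqrt h}(\delta m)_i-h^{-1/2}\varphi_{\Sigma_{jj}'}(x_j/\sqrt h)E_{ij}\Big)&\lesssim D(h^{-1/4}u_1+h^{-1/2}u_2),\\
h^{-1/2}(h^{-1}\delta v-S)&\lesssim D(\sqrt h+h^{-1/4}u_1).
\end{aligned}
$$

By Lemma 3, each bound has $\pi_n$-average $D\,o_P(1)$, where the $o_P(1)$ term does not depend on $\eta',\eta''$.

Lemma 3 also gives $\pi_n(F^\top\tilde\Sigma_n^{-1}F)\to\mathcal I$ and $S_n^j(\varphi_s)\to c_j(s)$ in probability. The last convergence is locally uniform in $s>0$, since $|\varphi_s(y)-\varphi_{s'}(y)|\le|\sqrt s-\sqrt{s'}|e^{-y}$. Substituting these facts in the definition of $G_n$ proves the lemma. $\square$

Let $\Gamma_j(y)$ be the covariance matrix of the vector

$$
\Big((\sigma W_1)_i+R_{ij}\sup_{t\le1}\big(-y-(\sigma W_t)_j\big)^+\Big)_{i\ne j}.
$$

It is a bounded Lipschitz function of $y\ge0$.

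**Lemma 5.** *At the true parameter, $\sqrt T\,G_n^1=Z_T+o_P(1)$ and*

$$
\sqrt T\big(G_n^1,\ h^{-1/4}G_n^2,\ h^{-1/2}G_n^3\big)\Rightarrow(N_1,N_2,N_3).
$$

*The limit is centered Gaussian, and $N_1$, the columns of $N_2$, and $N_3$ are mutually independent. The covariance of $N_1$ is $\mathcal I$. That of $(N_{2,ij})_{i\ne j}$, for fixed $j$, is $a_j\int_0^\infty e^{-2y}\Gamma_j(y)dy$. That of $N_3$ is*

$$
\operatorname{Cov}(N_{3,ij},N_{3,lm})=\Sigma_{il}\Sigma_{jm}+\Sigma_{im}\Sigma_{jl}.\tag{3.2}
$$

**Proof of Lemma 5.** Each sum $T^{-1/2}\sum_kF_{ia}(X_{t_k})(\triangle_kX-m_h(\eta,X_{t_k}))_l$ is a martingale with total conditional variance $O_P(1)$. So we may replace $\tilde\Sigma_n$ by $\Sigma$ at the cost of $o_P(1)$. The vector in the lemma is then $n^{-1/2}$ times a sum of martingale differences.

Put $y_k=X_{t_k}/\sqrt h$, and let $\lambda_k$ be the variable $\Lambda/\sqrt h$ for the step starting at $t_k$. We compare the summands with the martingale differences $\Xi_k$ whose components are

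$$
\begin{aligned}
\Xi_k^1&=F(X_{t_k})^\top\Sigma^{-1}\beta_k,\\
\Xi_{k,ij}^2&=h^{-1/4}e^{-y_k^j}\big[\beta_k^i+R_{ij}\big(\lambda_k^j-\psi_{\Sigma_{jj}}(y_k^j)\big)\big],\\
\Xi_k^3&=\beta_k\beta_k^\top-\Sigma.
\end{aligned}
$$

By (2.6), the errors in the first and third components have conditional variance $\lesssim h+u_1$. By (2.7), the error in the second has conditional variance $\lesssim\sqrt h+h^{-1/2}u_2$. These bounds have $\pi_n$-average $o_P(1)$. The vector therefore equals $n^{-1/2}\sum_k\Xi_k+o_P(1)$. Since $F$ is Lipschitz, the same argument and (2.3) give $n^{-1/2}\sum_k\Xi_k^1=Z_T+o_P(1)$.

Consider now the averaged conditional covariances of $\Xi_k$.

- The first diagonal block tends to $\mathcal I$, and the third equals (3.2).
- The block between $\Xi^1$ and $\Xi^3$ is zero, since odd Gaussian moments vanish.
- The blocks between $\Xi^2$ and the other two components are averages of functions $\lesssim h^{-1/4}u_1$. They are $O_P(h^{1/4})$.
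- The blocks between different columns of $\Xi^2$ are averages of functions $\lesssim h^{-1/2}u_2$. They are $o_P(1)$.
- The block of column $j$ is $S_n^j(e^{-2\,\cdot}\,\Gamma_j)$, which has the stated limit by Lemma 3c.

Finally, $\mathbb E[|\Xi_k|^4\mid\mathcal F_{t_k}]\lesssim1+h^{-1}u_1$, so

$$
n^{-2}\sum_k\mathbb E[|\Xi_k|^4\mid\mathcal F_{t_k}]=O_P\big((n\sqrt h)^{-1}\big)=o_P(1).
$$

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) finishes the proof. $\square$

We can now show that the corrected LSE exists and is consistent.

**Theorem 6.** *Let $K\subset H$ be compact with $\eta$ in its interior. With probability tending to one, $G_n$ has exactly one zero in $K$, and this zero is $\hat\eta_n$. Moreover, $|\hat\eta_n-\eta|_h=O_P(T^{-1/2})$.*

**Proof of Theorem 6.** Since $|\cdot|_h\ge|\cdot|_1$, there is $r>0$ such that the ball $\{\eta':|\eta'-\eta|_h\le r\}$ lies in $K$ for every $h\le1$. The map $\eta'\mapsto\eta'+J_\eta^{-1}G_n(\eta')$ is continuous by Lemma 1. On the ball, Lemma 4 gives

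$$
|\eta'+J_\eta^{-1}G_n(\eta')-\eta|_h\le C\big(|G_n(\eta)|_h+\varepsilon_nr\big).
$$

By Lemma 5, $|G_n(\eta)|_h=O_P(T^{-1/2})$. So with probability tending to one the ball is mapped into itself, and Brouwer's theorem provides a zero of $G_n$.

Lemma 4 also gives $c>0$ such that, with probability tending to one,

$$
|G_n(\eta'')-G_n(\eta')|_h\ge c\,|\eta''-\eta'|_h\qquad\text{for all }\eta',\eta''\in K.
$$

This proves uniqueness in $K$, and the choice $\eta'=\eta$ gives the rate. Uniqueness also holds in a fixed $K_m\supset K$, so the selection rule of Section 1 picks this zero. $\square$

The next theorem is our main result.

**Theorem 7.** *Assume (A), $h\to0$ and $nh\to\infty$. For every initial point,*

$$
\Big(\sqrt{nh}\,(\hat\theta_n-\theta),\ \ n^{1/2}h^{1/4}(\hat R_n-R),\ \ \sqrt n\,(\hat\Sigma_n-\Sigma)\Big)
$$

*converges in law to a centered Gaussian triple with independent components.*

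a. *The first component has covariance $\mathcal I^{-1}$, which is $2\theta$ in the scalar model. Moreover, $\sqrt T(\hat\theta_n-\hat\theta_T^{\,c})\to0$ in probability.*

b. *The columns of the second component are independent. The off-diagonal part of column $j$ has covariance*

$$
V_j=\frac{\int_0^\infty e^{-2y}\Gamma_j(y)\,dy}{a_j\big(\int_0^\infty e^{-y}\psi_{\Sigma_{jj}}(y)\,dy\big)^2}.
$$

c. *The third component has covariance (3.2).*

**Proof of Theorem 7.** Apply Lemma 4 with $\eta'=\eta$ and $\eta''=\hat\eta_n$. By Theorem 6,

$$
\sqrt T\,\big|\hat\eta_n-\eta-J_\eta^{-1}G_n(\eta)\big|_h=o_P(1).
$$

The map $J_\eta$ is block diagonal, so Lemma 5 gives the joint limit. The first block reads

$$
\sqrt T(\hat\theta_n-\theta)=\mathcal I^{-1}Z_T+o_P(1).\tag{3.3}
$$

Comparison with (3.1) completes part a. $\square$

Neither the drift covariance nor the rate $r_n=n^{1/2}h^{1/4}$ can be improved. Recall that an estimator of $\theta$ is *regular* if $\sqrt T$ times its error under $\theta+\vartheta/\sqrt T$ has a limit law that does not depend on $\vartheta$.

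**Theorem 8.** *Assume the conditions of Theorem 7.*

a. *The estimator $\hat\theta_n$ is regular. The limit law of any regular estimator is a convolution of $\mathcal N(0,\mathcal I^{-1})$ with another law, even if that estimator uses $R$, $\Sigma$ and the whole path $(X_t,L_t)_{t\le T}$.*

b. *Let $d\ge2$, and let $R_n$ be reflection matrices. If $r_n|R_n-R|$ is bounded, then $r_n(\hat R_n-R_n)$ is bounded in probability under $(\theta,R_n,\Sigma)$. If $r_n|R_n-R|\to0$, then every estimator $\bar R_n$ based on the sampled states satisfies*

$$
\liminf_n\max_{R'\in\{R,R_n\}}\mathbb P_x^{(\theta,R',\Sigma)}\Big(|\bar R_n-R'|\ge\tfrac12|R_n-R|\Big)\ge\tfrac12.
$$

**Proof of Theorem 8.** By Girsanov's theorem and Lemma 3, the log-likelihood ratio of $\theta+\vartheta/\sqrt T$ against $\theta$ for the whole path is

$$
\vartheta^\top Z_T-\tfrac12\vartheta^\top\mathcal I\vartheta+o_P(1),
$$

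and $Z_T\Rightarrow\mathcal N(0,\mathcal I)$. Regularity follows from (3.3) and Le Cam's third lemma. The rest of part a is Hájek's convolution theorem (Ibragimov and Has'minskii, 1981, Chapter II).

For part b, let $\mathbb P$ and $\mathbb P'$ be the laws of the sample under $R$ and $R_n$. By Lemma 3, $r_n^{-2}\sum_k\kappa_h(X_{t_k})$ converges in $\mathbb P$-probability to $\sum_ja_j+\pi(\langle\cdot\rangle^2)$. Choose a larger constant $M$.

Let $\tau$ be the first $k<n$ with $\sum_{l\le k}\kappa_h(X_{t_l})>Mr_n^2$, and put $\tau=n$ if there is none. Then $\mathbb P(\tau<n)\to0$. Let $\mathcal G_\tau$ be the $\sigma$-field of the sample up to $\tau$. The chain rule for entropy and Lemma 2 give

$$
\mathcal K_n:=\mathrm{KL}\big(\mathbb P'|_{\mathcal G_\tau}\,\big|\,\mathbb P|_{\mathcal G_\tau}\big)\le C|R_n-R|^2\,\mathbb E'\sum_{k<\tau}\kappa_h(X_{t_k})\le CMr_n^2|R_n-R|^2.
$$

For $A\in\mathcal G_\tau$ we have $\mathbb P'(A)\log(1/\mathbb P(A))\le\mathcal K_n+\log2$. Suppose that $\mathcal K_n$ is bounded. Then $\mathbb P'(\tau<n)\to0$. The intersection of any sample event with $\{\tau=n\}$ lies in $\mathcal G_\tau$, so $\mathbb P'$ is contiguous to $\mathbb P$. Theorem 7 now gives the first assertion of b.

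If $\mathcal K_n\to0$, Pinsker's inequality bounds the total variation distance between $\mathbb P$ and $\mathbb P'$ by $\sqrt{\mathcal K_n/2}+\mathbb P(\tau<n)$, which tends to zero. The two events $\{|\bar R_n-R'|<\frac12|R_n-R|\}$, $R'\in\{R,R_n\}$, are disjoint. The second assertion follows. $\square$

The estimator of Han and Zhang, in contrast, does need a step condition. We determine the exact one.

**Theorem 9.** *In the scalar model,*

$$
\tilde\theta_n-\theta=\frac{2\theta Z_T+o_P(1)}{\sqrt T}-\frac{\theta^2h}{2}+O_P(h^{3/2}).
$$

*If $nh^3\to c<\infty$, then $\sqrt T(\tilde\theta_n-\theta)\Rightarrow\mathcal N(-\theta^2\sqrt c/2,\,2\theta)$. If $nh^3\to\infty$, it tends to $-\infty$ in probability. In particular, it converges to $\mathcal N(0,2\theta)$ if and only if $nh^3\to0$.*

**Proof of Theorem 9.** Put $Y_k=X_{t_k}\int_{t_k}^{t_{k+1}}(X_t-X_{t_k})dt$. By (1.1),

$$
\tilde\theta_n-\theta=\frac{\theta\sum_kY_k-\sigma\sum_kX_{t_k}\triangle_kW}{T\,\pi_n(x^2)}.
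$$

As in Lemma 5, the Brownian term contributes $T^{-1/2}(2\theta Z_T+o_P(1))$. The conditional variance of $Y_k$ is $\lesssim h^3$. Replacing each $Y_k$ by its conditional mean therefore changes the ratio by $O_P(h/\sqrt T)$.

By (2.3), $xL_h\le h\zeta^21_{A_1}$. Hence $x\,\mathbb E_x(X_t-x)+\theta x^2t\lesssim h^{3/2}+hu_1$ for $t\le h$. Integrating in $t$ and averaging,

$$
\frac1T\sum_k\mathbb E[Y_k\mid\mathcal F_{t_k}]=-\frac{\theta h}{2}\pi_n(x^2)+O_P(h^{3/2}).
$$

This proves the expansion and the two limits. The equivalence follows by passing to subsequences on which $nh^3$ converges in $[0,\infty]$. $\square$

The functions $m_h$ and $v_h$ are not explicit in general. For OU drifts there is an explicit alternative under a logarithmic step condition. It applies the classical matrix logarithm estimator (see Phillips, 1973) away from the boundary.

Suppose $b(x)=Bz(x)$ with all entries of $B$ unknown, where $z(x)=x$ or $z(x)=(1,x^\top)^\top$. Put $z_k=z(X_{t_k})$, $\delta_n=(h\log n)^{1/4}$ and

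$$
w_k=1\Big\{\min_jX_{t_k}^j>\delta_n\langle X_{t_k}\rangle\Big\},\qquad \hat A_n=\Big(\sum_kw_kz_{k+1}z_k^\top\Big)\Big(\sum_kw_kz_kz_k^\top\Big)^{-1}.
$$

Let $\check B_n$ consist of the last $d$ rows of $h^{-1}\log\hat A_n$, with the principal logarithm.

**Theorem 10.** *Assume (A), $nh\to\infty$ and $h\log n\to0$. Then $\check B_n$ is defined with probability tending to one, and it differs from the continuous-type LSE by $o_P(T^{-1/2})$. It therefore has the efficient limit of Theorem 7a.*

**Proof of Theorem 10.** Let $\xi_k$ be the variable $\xi$ for step $k$. Gaussian tails give $\max_k\xi_k=O_P(\sqrt{\log n})$. By (2.3), the displacement during step $k$ is at most $O_P(\delta_n^2)\langle X_{t_k}\rangle$, uniformly in $k$. With probability tending to one, no step with $w_k=1$ touches the boundary.

Let $\bar B$ and $\bar\sigma$ be $B$ and $\sigma$, with a zero row added on top if there is an intercept. On the event just described, every step with $w_k=1$ satisfies

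$$
z_{k+1}=e^{h\bar B}z_k+\int_{t_k}^{t_{k+1}}e^{(t_{k+1}-t)\bar B}\bar\sigma\,dW_t.
$$

The integral differs from $\bar\sigma\triangle_kW$ by a martingale difference with conditional variance $O(h^3)$.

For $\delta_n\le\delta$, the indicator $1-w_k$ is bounded by the continuous function $(2-\min_jx_j/(\delta\langle x\rangle))^+$ at $x=X_{t_k}$. Apply Lemma 3a and let $\delta\to0$. Since $\pi$ does not charge the boundary, $n^{-1}\sum_k(1-w_k)|z_k|^2=o_P(1)$. Therefore

$$
\frac{\sqrt T}{h}\big(\hat A_n-e^{h\bar B}\big)=\frac{\bar\sigma}{\sqrt T}\int_0^TdW_t\,z(X_t)^\top\;\pi(zz^\top)^{-1}+o_P(1).
$$

Both $\hat A_n$ and $e^{h\bar B}$ tend to the identity. The logarithm is continuously differentiable there, and its derivative at the identity is the identity map. So $\sqrt T(h^{-1}\log\hat A_n-\bar B)$ has the same expansion.

In this model the continuous-type LSE equals

$$
B+\sigma\int_0^TdW_t\,z(X_t)^\top\Big(\int_0^T(zz^\top)(X_t)dt\Big)^{-1}.
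$$

Comparing the two expressions proves the claim. $\square$

**Remark 11.** For $h=n^{-a}$ with $0<a<1$, the theorem of Han and Zhang (2022a) requires $a>1/2$. By Theorem 9, its conclusion holds exactly when $a>1/3$. Theorems 7 and 10 cover every $a\in(0,1)$, and Theorem 7 also covers steps that decrease arbitrarily slowly.

## 4. Numerical results

The numbers in this section are evaluations of the limit laws. No simulation was carried out.

Take the scalar model with $\theta=1$. For an estimator $\bar\theta$, consider the nominal 95% interval $\bar\theta\pm1.96\sqrt{2\bar\theta/T}$. If $nh^3\to c$, Theorem 9 shows that the standardized error of $\tilde\theta_n$ tends to $\mathcal N(-\sqrt{c/8},1)$. Table 1 gives the resulting coverage.

**Table 1.** Limiting coverage probabilities.

| $\lim nh^3$ | $0$ | $2$ | $8$ | $32$ | $\infty$ |
|---|---|---|---|---|---|
| $\tilde\theta_n$ (states and regulator) | 0.950 | 0.921 | 0.830 | 0.484 | 0 |
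| $\hat\theta_n$ (states only) | 0.950 | 0.950 | 0.950 | 0.950 | 0.950 |

Next take $d=2$, $p=1$ and $F(x)=-x$, with true values $\theta=1$ and $R=\Sigma=I$. Then $\mathcal I=1$, $a_j\approx1.128$, $\Gamma_j\equiv1$ and $\int_0^\infty\varphi_1(y)dy\approx0.321$, so $V_j\approx4.30$. For $n=10^5$ and $h=0.01$, the asymptotic standard errors for $\theta$, $R_{12}$ and $\Sigma_{11}$ are about $0.032$, $0.021$ and $0.0045$.

## 5. Conclusion

The sampled states of an obliquely reflected OU process determine its drift as precisely, to first order, as a continuous record of the state and the regulator. This holds in every dimension, with unknown reflection and covariance matrices, whenever $h\to0$ and $nh\to\infty$. The same equations estimate the reflection matrix at the optimal rate $n^{1/2}h^{1/4}$.

We do not claim that the covariances $V_j$ are minimal. Finding the efficient constant for $R$, and treating general completely-$\mathcal S$ reflection matrices, are left for future work.
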